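# Least Entropy Production Rate for Suppressing Chaos in Stochastically Time-evolving Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Couplings that fluctuate in time can suppress chaos in a random network. Pham and Gupta computed the accompanying dissipation when the couplings are independent Ornstein–Uhlenbeck processes, which leaves open how much of it is unavoidable. In this Letter, we minimize the entropy production rate (EPR) of a noisy tanh network over all stationary, externally prescribed protocols whose couplings are, at each instant, independent Gaussians of mean zero and variance $G^2/N$. For large gain $G$, temperature $T\le G^{-60}$ and sufficiently large size $N$, we prove that the least EPR per unit has order $(\ln G)^2$. By comparison, the mean-field EPR for Ornstein–Uhlenbeck couplings with any fixed correlation time is at least $G^2$ as $T\to0$. The optimal order is attained by a fast, globally correlated protocol that hides an equilibrium in the couplings. Its largest Lyapunov exponent is within $G^{-1/3}$ of the smallest possible value, $-1$.

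---

A large system with fixed random interactions loses stability when the interactions are strong [1], and in neural networks the instability leads to chaos [2]. Temporal variability changes this picture. Dynamical mean-field theory (DMFT) shows that couplings which evolve as independent Ornstein–Uhlenbeck (OU) processes can stabilize a network whose instantaneous Jacobian is unstable [3,4].

Such networks operate out of equilibrium, and their running cost is measured by the entropy production rate (EPR) [5]. For quenched couplings it has been computed in nonlinear [6] and linear [7] models. Pham and Gupta [8] obtained it for OU couplings and found that chaos is suppressed at the price of increased dissipation. They also proposed optimizing the protocol, and Ref. [4] suggests that structured variations could stabilize a system more efficiently than independent ones.

In this Letter, we determine how far the dissipation can be reduced when the couplings are strong and the noise is weak. We keep the statistics of the network at each instant exactly as in Ref. [8], with zero mean coupling, and leave the dependence between different instants free. The optimum is polylogarithmic in the gain, whereas the cost of OU couplings is at least quadratic. Our bounds on the optimum are proved for the $N$-unit dynamics and do not use DMFT.

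We consider the firing-rate model of Ref. [8],

$$
\dot x_i=b_i+\zeta_i,\qquad b_i\equiv-x_i+F\Big[\sum_{j\ne i}J_{ij}(t)x_j\Big],\qquad F=\tanh, \tag{1}
$$

where the $\zeta_i=\sqrt{2T}\,\dot W_i$ are independent white noises. Let $\gamma$ be the law of an $N\times N$ matrix with zero diagonal and independent $\mathcal N(0,G^2/N)$ entries elsewhere. We call a protocol $J(\cdot)$ *admissible* if it is stationary, is right-continuous with left limits, is independent of the thermal noise, and has one-time law $\gamma$. Feedback from $x$ to $J$ is thus excluded. Quenched couplings are admissible. So are the zero-mean OU couplings of Ref. [8] with correlation time $\tau_0$, for which $G^2=g^2(1+2\tau_0)/(2\tau_0)$ in the notation used there.

A nonequilibrium steady state (NESS) is a jointly stationary solution $(x,J)$ in which the noise after any time $t$ is independent of the pair $(x(t),J(\cdot))$. As in Ref. [8], we count the entropy delivered to the thermal bath. Since $\nabla\cdot b=-N$, the EPR per unit is

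$$
\dot s\equiv\frac{\mathbb E[b\circ\dot x]}{NT}=\frac{\mathbb E|b|^2}{NT}-1, \tag{2}
$$

where $\circ$ is the Stratonovich product. The same identity makes the Lyapunov exponents sum to $-N$, so the largest one obeys $\lambda_{\max}\ge-1$.

The stationary DMFT equations of Ref. [8] provide a benchmark. For $G\ge1$ and every fixed $\tau_0\in(0,\infty)$, they imply (Sec. SII)

$$
\liminf_{T\to0}\ \dot s^{\,\rm(MF)}\ge G^2 . \tag{3}
$$

Our main result is the following. *There are absolute constants $c,C,G_0>0$ with this property. Let $G\ge G_0$, $0<T\le G^{-60}$ and $N\ge N_0(G,T)$. Then every NESS of every admissible protocol satisfies*

$$
\dot s\ge c\,(\ln G)^2, \tag{4}
$$

*and some ergodic, time-reversible admissible protocol has a NESS with*

$$
\dot s\le C(\ln G)^2,\qquad \lambda_{\max}\le-1+G^{-1/3}. \tag{5}
$$

Equation (4) covers chaotic and nonchaotic states alike. In this regime, therefore, requiring almost maximal stability raises the least dissipation by at most a constant factor.

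We first explain the lower bound. Write $\ell\equiv\ln G$. For a vector of local fields $h\in\mathbb R^N$, define

$$
S(h)\equiv\{i:|h_i|\le4\ell\},\qquad p(h)\equiv\frac\ell G+\frac{|S(h)|}N,\qquad d(h)\equiv\frac1N\sum_iF'(h_i). \tag{6}
$$

Here $S$ is the set of unsaturated units and $d$ is the mean slope. We call $h$ an *approximate equilibrium* of $J$ if $|JF(h)-h|\le G^{-2}\sqrt N$. By Eq. (2), a network with moderate EPR at low temperature spends most of its time at such points.

A Gaussian matrix does not allow them to be too saturated. For large $G$, with probability tending to one as $N\to\infty$, every approximate equilibrium obeys (Sec. SIII)

$$
d(h)\ge c\,p(h)^{3/2}. \tag{7}
$$

On the other hand, the saturated units carry thermal fluctuations that no admissible protocol can reduce, and the unsaturated units amplify them. For the parameters of the main result, a Fisher-information argument shows that any NESS with $1+\dot s\le G$ satisfies (Sec. SIV)

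$$
\mathbb E\,d(Jx)\le\frac{18}G\sqrt{(1+\dot s)\,\mathbb E\,p(Jx)}+G^{-3}. \tag{8}
$$

Together these give $1+\dot s\ge c\,(\ell+G\,\mathbb E|S|/N)^2$, and hence Eq. (4). They also show that a protocol of optimal order must saturate all units except a mean fraction of order at most $\ell/G$.

We now turn to the construction. We draw fields $h_i$ from a Gaussian distribution in which a central gap, of half-width about $\ell/4$, has been emptied. With $m=F(h)$, we set

$$
Y=\frac{h\,m^\top}{|m|^2}+Z\Big(1-\frac{mm^\top}{|m|^2}\Big), \tag{9}
$$

where $Z$ has independent $\mathcal N(0,G^2/N)$ entries. Then $Ym=h$, so $m$ is an equilibrium for every $Z$. Redrawing $Z$ rapidly keeps this equilibrium and averages out its unstable directions. The resulting EPR is controlled by

$$
\kappa(h)\equiv\frac{G^2}N\sum_iF'(h_i)^2,
$$

which equals $G^2$ at the origin but is at most $C\ell^2$ for our fields. The main difficulty is to show that so atypical an equilibrium can be hidden in the Gaussian ensemble. In Sec. SV we prove that, for large $G$, $Y$ can be coupled to a matrix $J$ of law exactly $\gamma$ so that

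$$
\mathbb E\|J-Y\|^2\to0\qquad(N\to\infty) \tag{10}
$$

in operator norm. Section SVI adds rare steering periods that lead the network to $\pm m$, and proves Eq. (5).

The equilibria of random rate networks have been studied through their mean number [9–11] and by replicas [12]. Reference [10] finds their typical field distribution and identifies $\sqrt\kappa$ as the radius of the Jacobian spectrum. Our problem depends on the extreme equilibria instead. Equations (7) and (10) show that, for large $G$, the least $\kappa$ among approximate equilibria has order $(\ln G)^2$ with probability tending to one.

Several ingredients are borrowed. Hiding a solution in a typical instance is the idea of quiet planting [13]. Stabilization by rapid parameter changes is classical [14], as is controlling chaos by stabilizing a state that is already present [15]. Synaptic fluctuations that preserve a network's function appear in Ref. [16].

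In summary, for large tanh networks at strong coupling and weak noise, temporal correlations alone reduce the EPR to order $(\ln G)^2$, and no admissible protocol does better. This is a limit of principle. Our protocol has a refresh rate chosen after $N$ and cycles that are exponentially long in $N$, and we give no efficient way to sample it. Like the OU protocol, it is statistically reversible, and the device that generates it is not modeled. We have not optimized $G_0$ or the exponent 60. It would be interesting to find the leading constant, the optimum at higher temperatures, and the optimum under a speed limit on the couplings.

---

# Supplemental Material for "Least Entropy Production Rate for Suppressing Chaos in Stochastically Time-evolving Asymmetric Networks"

## SI. Conventions and standard results

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Except in Sec. SII, $G$ exceeds a large absolute constant, and $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ at fixed $G$ and $T$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Auxiliary symbols are local to each section.

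We use $|F''|\le1$, $F'=1-F^2\le4e^{-2|h|}$ and $1-|F|\le2e^{-2|h|}$, together with five standard facts.

**(i) Gaussian matrices** [17]. For $J\sim\gamma$, $u\ge3$ and large $N$, $\mathbb P(\|J\|>uG)\le e^{-cu^2N}$. With probability $1-o(1)$, all rows satisfy $|J_i|^2\ge G^2/2$.

**(ii) Talagrand's inequality** [18]. Let $\mu$ be a product of Gaussians of variance $v$. Any law $\pi$ can be coupled to $\mu$ with mean squared Euclidean distance at most $2v\,D_{\rm KL}(\pi\|\mu)$.

**(iii) Stam's inequality** [19]. The entropy $H$ and Fisher information $I$ of a density on $\mathbb R^N$ obey $I\ge2\pi eN\,e^{-2H/N}$.

**(iv) Entropy balance** [5,20]. Let $dx=b(t,x)dt+\sqrt{2T}dW$ start from a point, with $b$ smooth and Lipschitz in $x$, locally uniformly in $t$. For $t>0$ the entropy of $x(t)$ is finite and locally absolutely continuous, with $\dot H=\mathbb E\,\nabla\cdot b+TI$.

**(v) Mehler's formula.** Let $\mathcal K_r$ be the density of a standard Gaussian pair of correlation $r$, relative to an independent pair. In orthonormal Hermite polynomials, $\mathcal K_r(z,z')=\sum_nr^n\mathsf H_n(z)\mathsf H_n(z')$. Hence $\mathbb E_r[f(z)f(z')]=\sum_nr^nf_n^2$, where $f_n$ are the Hermite coefficients of $f$. For $f={\rm sgn}$ this equals $(2/\pi)\arcsin r$.

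In any NESS, integrating Eq. (1) from $-\infty$ writes $x$ as a vector in $[-1,1]^N$ plus a stationary OU process of variance $T\le1/2$ per component. Thus, uniformly over protocols,

$$
\mathbb E|x|^4\le CN^2,\qquad\mathbb P(|x|>2\sqrt N)=o(1). \tag{S1}
$$

## SII. Derivation of the benchmark Eq. (3)

At zero mean coupling, the effective process of Ref. [8] is $\dot x=-x+F(h)+\zeta$. Here $h$ is a centered Gaussian process, independent of $\zeta$, with covariance $G^2e^{-|\tau|/\tau_0}C_x(\tau)$, and $C_x$ is the autocorrelation of $x$.

Let $C_F$ be the autocorrelation of $F(h)$, and let $V=C_x(0)$. Solving the linear equation for $x$ gives

$$
V-T=\mathbb E[xF(h)]=\int_0^\infty e^{-\tau}C_F(\tau)\,d\tau\ge0,\qquad T\dot s^{\,\rm(MF)}=C_F(0)-(V-T).
$$

Since $F$ is odd, (v) gives $|C_F(\tau)|\le C_F(0)e^{-\tau/\tau_0}$. It follows that $T\dot s^{\,\rm(MF)}\ge(V-T)/\tau_0$.

If the EPR stays bounded along a sequence $T\to0$, then $V/T$ stays bounded, and $C_F(0)=G^2V(1+o(1))$. Therefore

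$$
\dot s^{\,\rm(MF)}=1+(G^2-1)V/T+o(1),
$$

as in the linear model of Ref. [8]. Because $V\ge T$, Eq. (3) follows.

## SIII. Saturation of approximate equilibria: proof of Eq. (7)

We assign a score to each point of a grid and bound all scores by a first-moment estimate. We then show that randomly rounding an over-saturated equilibrium would give too high a score.

### A. Upper bound on the score

Fix one of the $N+1$ possible values of $p$, and set

$$
a=\frac1{200},\qquad\frac1\eta=\Big\lceil\frac{4G\sqrt p}a\Big\rceil,\qquad k_0=\frac{apG}{16e^6}.
$$

For $1\le k\le1/\eta$ let $u_k={\rm artanh}(1-k\eta)$. Since $\eta\le G^{-1/2}$, we have $u_1\ge\ell/4$. Define the 1-Lipschitz functions

$$
\psi_0(u)=\begin{cases}a+u-\ell/4,&u\le\ell/4,\\ a,&\ell/4\le u\le4\ell,\\ \max(0,\,a+4\ell-u),&u\ge4\ell,\end{cases}
\qquad\psi_k(u)=6-\frac k{k_0}-|u-u_k|\quad(k\ge1).
$$

A *label* is a list of pairs $(\sigma_i,k_i)\in\{\pm1\}\times\{0,\dots,1/\eta\}$ such that the vector $\hat m_i=\sigma_i(1-k_i\eta)$ has $|\hat m|^2\ge N/2$. Its score is

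$$
\Psi=\sum_i\psi_{k_i}\big(\sigma_i(J\hat m)_i\big).
$$

For a fixed label, the variables $\sigma_i(J\hat m)_i$ are independent centered Gaussians with standard deviations in $[G/2,G]$. Their densities are at most $1/G$ everywhere and at least $1/(3G)$ on $[0,\ell/4]$. For any such variable,

$$
\mathbb Ee^{\psi_0}\le\frac12-\frac\ell{12G}+\frac{8a\ell+2}G\le\frac12-\frac\ell{25G},\qquad
\mathbb Ee^{\psi_k}\le\frac{2e^{6-k/k_0}}G .
$$

Summing over labels gives

$$
\mathbb E\sum_{\rm labels} e^\Psi\le\Big(1-\frac{2\ell}{25G}+\frac{4e^6k_0}G\Big)^N .
$$

We apply Markov's inequality and a union bound over $p$. With probability $1-o(1)$, for all $p$ and all labels,

$$
\frac\Psi N\le-\frac\ell{25G}+\frac{ap}4. \tag{S2}
$$

We need one more property of $J$. Given a set $S$ and $p=\ell/G+|S|/N$, call row $i$ *irregular* if $\sum_{j\in S}J_{ij}^2>4pG^2$. A chi-square bound gives this event probability at most $2^{|S|/2}e^{-pN}\le e^{-N/(2G)}$. Rows are independent, so the probability that some $S$ has more than $\sqrt N$ irregular rows is at most $4^Ne^{-N^{3/2}/(2G)}=o(1)$.

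From now on we fix a matrix $J$ for which no such $S$ exists, Eq. (S2) holds, and $\|J\|\le3G$.

### B. Rounding an equilibrium

Let $h$ be an approximate equilibrium, let $m=F(h)$, and take $S,p,d$ from Eq. (6). If $d\ge1/4$, Eq. (7) holds because $p\le2$. We may therefore assume $|m|^2\ge3N/4$.

Let $\sigma_i$ be the sign of $h_i$ and let $t_i=(1-|m_i|)/\eta$. Then $\sum_it_i\le Nd/\eta$. For $i\in S$, choose $k_i\in\{\lfloor t_i\rfloor,\lceil t_i\rceil\}$ independently with mean $t_i$. For $i\notin S$, put $k_i=0$. Every outcome is a label. In the rest of this section, $\mathbb E$ averages over the rounding only.

For $i\in S$ we claim that

$$
\mathbb E\,\psi_{k_i}(|h_i|)\ge3a/4-t_i/k_0. \tag{S3}
$$

We use ${\rm artanh}'(y)\le1/(1-y)$. If $t_i\ge1$, this gives $\big||h_i|-u_{k_i}\big|\le1$, so the left side is at least $5-t_i/k_0$. If $t_i<1$, it gives $0\le|h_i|-u_1\le\ln(1/t_i)$, and also $\psi_0(|h_i|)=a$. The left side is then at least

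$$
a-t_i/k_0+t_i(6-a+\ln t_i)\ge a-t_i/k_0-e^{a-7}.
$$

Since $e^{a-7}<a/4$, Eq. (S3) follows.

Next write $J\hat m=h+\epsilon+\epsilon'$, where $\epsilon_i=\sum_{j\in S}J_{ij}(\hat m_j-m_j)$. The remainder satisfies

$$
|\epsilon'|\le(G^{-2}+6G^{-7})\sqrt N\le2G^{-2}\sqrt N .
$$

For a regular row, Hoeffding's lemma makes $\epsilon_i$ sub-Gaussian with variance proxy at most $\eta^2pG^2\le a^2/16$. The errors $\epsilon_i$ affect the expected score as follows.

- A regular row in $S$ loses at most $\mathbb E|\epsilon_i|\le a/4$.
- A regular row outside $S$ has $\mathbb E\psi_0(|h_i|+\sigma_i\epsilon_i)\ge-\mathbb E(|\epsilon_i|-3\ell)_+\ge-G^{-2}$.
- The irregular rows lose at most $3G\sqrt N$ in total.

For large $N$ we obtain

$$
\frac{\mathbb E\Psi}N\ge\frac a2\frac{|S|}N-\frac d{\eta k_0}-4G^{-2}.
$$

Comparison with Eq. (S2) gives $d/(\eta k_0)\ge ap/2-ap/4$. Since $\eta k_0\ge c\sqrt p$, this proves Eq. (7).

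Units outside $S$ contribute at most $4G^{-8}$ to $d$. The Cauchy–Schwarz inequality therefore also gives $\kappa(h)\ge G^2d^2/(4p)\ge c\ell^2$, as used in the main text.

## SIV. Derivation of the lower bound: Eqs. (8) and (4)

Consider any NESS of an admissible protocol, with $T\le G^{-60}$. We may assume $1+\dot s\le G$, since otherwise Eq. (4) is immediate. Then $\mathbb E|b|^2\le NTG$.

Put $h(t)=J(t)x(t)$ and $m(t)=F(h(t))=x(t)+b(t)$. Integrating Eq. (1) gives, for $0\le t\le2G^2$,

$$
\mathbb E|x(t)-x(0)|^2\le G^6NT,\qquad\mathbb E|m(t)-m(0)|^2\le G^6NT. \tag{S4}
$$

Let $\mathbb E_0$ denote expectation given $x(0)$ and the whole protocol. Let $S,p,d$ refer to $h(0)$, and let $R$ be the complement of $S$. Define

$$
X(t)=\frac{x(t)-\mathbb E_0x(t)}{\sqrt T},\qquad z(t)=\sqrt2\int_0^te^{-(t-s)}dW(s).
$$

Under $\mathbb E_0$, the $z_i(t)$ are independent centered Gaussians of variance at most one.

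### A. Saturated units follow the thermal noise

Let $x'$ be a second solution with the same $x(0)$ and protocol but with independent noise. By Eqs. (S1) and (S4) and fact (i), $\mathbb E|h(s)-h'(s)|^2\le49G^8NT$ for large $N$.

Set $\delta=2G^{-8}$, so that $1-|m_i(0)|\le\delta$ for $i\in R$. If both $m_i(s)$ and $m_i'(s)$ lie within $\delta$ of $m_i(0)$, then $F'\le4\delta$ between $h_i(s)$ and $h'_i(s)$. In the opposite case we use $|m_i-m_i'|\le2$ and Chebyshev's inequality with Eq. (S4). This yields

$$
\frac1N\mathbb E\sum_{i\in R}|m_i(s)-m'_i(s)|\le28\,\delta G^4\sqrt T+\frac{4G^6T}{\delta^2}\le G^{-3}\sqrt T .
$$

Now $\sqrt T(X_i-z_i)=\int_0^te^{-(t-s)}(m_i-\mathbb E_0m_i)\,ds$. By Jensen's inequality,

$$
\mathbb E\sum_{i\in R}|X_i(t)-z_i(t)|\le NG^{-3}\qquad(t\le2G^2). \tag{S5}
$$

### B. Bound on the Fisher information

Let $P_t$ be the conditional density of $X(t)$, with entropy $H$ and Fisher information $I$. Fact (iv) and $\nabla\cdot b=-N$ give $\dot H=I-N$.

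By (iii), the quantity $u=e^{2H/N}/(2\pi e)$ satisfies $\dot u\ge2-2u$. Hence $H(G^2)\ge\frac N2\ln(\pi e)$. The Gaussian maximizes entropy at given variance, so Eq. (S4) gives $\mathbb EH(2G^2)\le\frac N2\ln(2\pi eG^6)$. There is therefore a deterministic $t\in[G^2,2G^2]$ at which the score function $\rho=-\nabla\ln P_t(X)$ satisfies

$$
\mathbb E|\rho|^2\le N(1+4\ell/G^2).
$$

All quantities below are evaluated at this time, except $S,R,p,d$.

Let $\chi(u)=G\tanh(u/G)$. Put $w_i=\chi(X_i)$ and $w_i^0=\chi(z_i)$ for $i\in R$, and set both to zero on $S$. The function $2\chi'-\chi^2$ is $3G$-Lipschitz, and its mean at $z_i$ is at least $1-2/G^2$. Integration by parts and Eq. (S5) give

$$
\mathbb E|\rho-w|^2=\mathbb E|\rho|^2-\mathbb E\sum_{i\in R}(2\chi'-\chi^2)(X_i)\le\mathbb E|S|+\frac NG\le N\,\mathbb Ep. \tag{S6}
$$

Since $|\chi|\le G$ and $|\chi'|\le1$, Eq. (S5) also gives $\mathbb E|w-w^0|^2\le2N/G^2\le N\,\mathbb Ep$.

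### C. From the mean slope to the EPR

Let $\mathcal A$ be the event that $\|J(t)\|\le3G$ and that $|J_i(t)|^2\ge G^2/2$ for all $i$. It depends only on the protocol and has probability $1-o(1)$.

The $w_j^0$ are conditionally independent and centered, with variance at most one. On $\mathcal A$ we thus have $\mathbb E_0\sum_{i\in S}(Jw^0)_i^2\le9G^2|S|$. Writing $\rho=(\rho-w)+(w-w^0)+w^0$, we find

$$
\mathbb E\Big[1_{\mathcal A}\sum_{i\in S}(J\rho)_i^2\Big]\le81\,G^2N\,\mathbb Ep. \tag{S7}
$$

A second integration by parts, using $J_{ii}=0$, gives

$$
\mathbb E_0\big[T^{-1/2}b_i\,(J\rho)_i\big]=\sum_jJ_{ij}\,\mathbb E_0\frac{\partial b_i}{\partial x_j}=|J_i|^2\,\mathbb E_0F'(h_i).
$$

We sum over $i\in S$, restrict to $\mathcal A$, and apply the Cauchy–Schwarz inequality with Eqs. (2) and (S7):

$$
\frac{G^2}2\,\mathbb E\Big[1_{\mathcal A}\sum_{i\in S}F'(h_i(t))\Big]\le9GN\sqrt{(1+\dot s)\,\mathbb Ep}.
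$$

Since $F'=1-m^2$, Eq. (S4) shows that the expectation on the left is at least $N[\mathbb Ed-2\delta-2G^3\sqrt T-o(1)]$. This proves Eq. (8).

Finally, $JF(h)-h=Jb$. So $h(0)$ fails to be an approximate equilibrium with probability at most $9G^7T+o(1)$. Equation (7), the bound $p\le2$ and Jensen's inequality then give

$$
\mathbb Ed\ge c(\mathbb Ep)^{3/2}-G^{-3}.
$$

Because $\mathbb Ep\ge\ell/G$, the terms $G^{-3}$ here and in Eq. (8) can be absorbed. We conclude that $1+\dot s\ge c(G\,\mathbb Ep)^2\ge c\ell^2$. All $o(1)$ terms were uniform over protocols, so Eq. (4) is proved.

## SV. Hiding an equilibrium: proof of Eq. (10)

### A. Distribution of the fields

Let $A$ be a large absolute constant, fixed below before $G_0$. Set

$$
\delta=\sqrt{A\ell/G},\qquad h_0=\tfrac12\ln(1/\delta).
$$

For a scalar $h\sim\mathcal N(0,\Gamma^2)$ with $\Gamma\in[G/2,G]$, define

$$
B=\{h_0\le|h|\le h_0+1\},\qquad O=\{|h|>h_0+1\},\qquad w=K1_B+1_O,
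$$

where $K$ is chosen so that $\mathbb Ew=1$. Then

$$
p_0\equiv1-\mathbb P(O)=K\,\mathbb P(B)\asymp\ell/G,\qquad K\asymp\ell,
$$

with constants independent of $A$ once $G$ is large.

Let $\nu$ be the Gaussian law reweighted by $w$, and let $Q=\mathbb E_\nu F^2\in[1-4\delta,1)$. By continuity we can choose $\Gamma$ with $\Gamma^2=G^2Q$. On the support of $\nu$ we have $|h|F'(h)\le4h_0\delta$. Moreover,

$$
\bar\kappa\equiv G^2\,\mathbb E_\nu F'^2\le16G^2\delta^2(p_0+C/G)\le CA\ell^2 .
$$

The vector $h$ in Eq. (9) is drawn from $\nu^{\otimes N}$ conditioned on the event $\mathcal T$ that

$$
\big||m|^2-QN\big|\le N^{3/4},\qquad\sum_ih_i^4\le4G^4N,\qquad\kappa(h)\le2\bar\kappa. \tag{S8}
$$

This event has probability $1-o(1)$. It implies $|m|^2\ge N/2$ and $|h|^2\le2G^2N$.

### B. An inequality for two replicas

In this subsection $h,h'$ are scalar centered Gaussians of variance $\Gamma^2$ and correlation $r$. We write $m'=F(h')$ and $w'=w(h')$. We claim that for every $r\in[0,1)$ there are $\beta_1,\beta_2\ge0$ such that

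$$
\mathbb E_r\big[ww'e^{\Theta_r}\big]\le1,\qquad\Theta_r\equiv\beta_1(mm'-rQ)+\beta_2(2Q-m^2-m'^2). \tag{S9}
$$

Put $s=\Gamma\sqrt{2(1-r)}$. Given $h$, the density of $h'$ is at most $1/s$. In the first two cases below we take $\beta_1=2\beta$ and $\beta_2=\beta$, so that $\Theta_r\le\beta s^2/\Gamma^2-\beta(m-m')^2$. It then suffices to show that

$$
\Xi\equiv\mathbb E_r\big[ww'e^{-\beta(m-m')^2}\big]\le1-\beta s^2/\Gamma^2. \tag{S10}
$$

From $ww'\le1_O1'_O+K1_Bw'+K1'_Bw$ we get

$$
\Xi\le\mathbb E_r\big[1_O1'_Oe^{-\beta(m-m')^2}\big]+2p_0U,\qquad
U\equiv\sup_{h\in B}\mathbb E_r\big[w'e^{-\beta(m-m')^2}\,\big|\,h\big]. \tag{S11}
$$

Fix an absolute constant $C_1$ with $C_1\ell\ge\max(2K,\,16\pi p_0\Gamma)$.

*Case 1: $s\le C_1\ell$.* Take $\beta=p_0\Gamma^2/(2s^2)$, so that $\beta s^2\delta^2\ge cA\ell^2$.

On $h_0\le|h'|\le h_0+2$ we have $w'\le K$ and $F'(h')\ge c\delta$, and we change variables from $h'$ to $m'$. On $|h'|>h_0+2$ we have $w'=1$ and $|m-m'|\ge c\delta$. Therefore

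$$
U\le\frac{CK}{s\delta\sqrt\beta}+e^{-c\beta\delta^2}\le\frac C{\sqrt A}+e^{-cA/C_1^2}.
$$

We now fix $A$ so that this is at most $1/4$. Equation (S11) gives $\Xi\le1-p_0+p_0/2$, which is Eq. (S10).

*Case 2: $C_1\ell<s\le\Gamma/(4\pi)$.* Take $\beta=1$. Here $U\le1+2K/s\le2$.

The fields have opposite signs with probability $\arccos(r)/\pi\ge s/(\pi\Gamma)$. On that event the first integrand in Eq. (S11) is at most $1/2$. Thus

$$
\Xi\le1-\frac s{2\pi\Gamma}+4p_0\le1-\frac s{4\pi\Gamma}\le1-\frac{s^2}{\Gamma^2}.
$$

*Case 3: $s>\Gamma/(4\pi)$.* Now $r\le1-1/(32\pi^2)$. By convexity, $(2/\pi)\arcsin r\le(1-c_0)r$ for an absolute $c_0>0$.

The function $w$ is even, and $\mathbb E(w-1)^2\le Kp_0\to0$ as $G\to\infty$. The function $wF$ is odd, and its $L^2$ distance from ${\rm sgn}$ also tends to zero. Fact (v) therefore gives

$$
\mathbb E_r[ww']\le1+\epsilon_Gr^2,\qquad\mathbb E_r[ww'mm']\le(1-c_0+\epsilon_G)r,
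$$

where $\epsilon_G\to0$ uniformly in $r$. Take $\beta_2=0$ and $\beta_1=c_0r/8$. Using $e^u\le1+u+u^2$ for $|u|\le1$, and $Q\to1$, we find for large $G$

$$
\ln\mathbb E_r[ww'e^{\Theta_r}]\le\epsilon_Gr^2+2\beta_1^2-\frac{c_0\beta_1r}2=\Big(\epsilon_G-\frac{c_0^2}{32}\Big)r^2\le0 .
$$

This proves Eq. (S9).

### C. Second moment and coupling

Let $\tilde\gamma$ be the law of $Z$ in Eq. (9), whose diagonal is also Gaussian. Put $\mathbf e=m/|m|$ and $z=h/\Gamma$. For $\theta\in(0,1)$ define the smoothed matrix

$$
Y_\theta=Z(1-\mathbf e\mathbf e^\top)+\frac G{\sqrt N}\big(\theta z+\sqrt{1-\theta^2}\,\tilde z\big)\mathbf e^\top,
$$

where $\tilde z$ is an independent standard Gaussian vector. By Eq. (S8) and $\Gamma^2=G^2Q$,

$$
\mathbb E\|Y_\theta-Y\|_F^2\le CG^2(1-\theta)+o(1). \tag{S12}
$$

Given $h$, the density of $Y_\theta$ relative to $\tilde\gamma$, evaluated at a matrix $J$, is $\prod_i\mathcal K_\theta\big(z_i,\sqrt N(J\mathbf e)_i/G\big)$. Let $\Lambda$ be its average over $h$. For an independent copy $h'$ and the overlap $q=\mathbf e\cdot\mathbf e'$, fact (v) gives

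$$
\mathbb E_{\tilde\gamma}\Lambda^2=\mathbb E_{h,h'}\prod_i\mathcal K_{\theta^2q}(z_i,z_i').
$$

The symmetry $h'\to-h'$ lets us restrict to $q\ge0$ at the cost of a factor 2. Divide $[0,\theta^2]$ into finitely many cells $[r,r+\epsilon)$. On the event that $\theta^2q$ lies in a given cell, we make two observations.

- We have $|\partial_r\ln\mathcal K_r|\le C_\theta(1+z_i^2+z_i'^2)$ on $[0,\theta^2]$. By Eq. (S8), replacing $\theta^2q$ by $r$ costs a factor of at most $e^{C_\theta\epsilon N}$, after enlarging $C_\theta$.
- Since $q\ge r$, Eq. (S8) gives $\sum_i\Theta_r(h_i,h_i')\ge-o(N)$.

We may thus insert $\prod_ie^{\Theta_r}$ and drop the restrictions on $h$ and $h'$. The cell contributes at most

$$
e^{C_\theta\epsilon N+o(N)}\big(\mathbb E_r[ww'e^{\Theta_r}]\big)^N .
$$

By Eq. (S9), and since $\epsilon$ is arbitrary, $\ln\mathbb E_{\tilde\gamma}\Lambda^2=o(N)$.

By Jensen's inequality, the relative entropy of $Y_\theta$ with respect to $\tilde\gamma$ is then $o(N)$. Fact (ii), with $v=G^2/N$, couples $Y_\theta$ to $\tilde\gamma$ with mean squared Frobenius distance $o(1)$. We combine this with Eq. (S12) and let $\theta\to1$ after $N\to\infty$.

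Deleting the diagonal turns $\tilde\gamma$ into $\gamma$. The deleted part has mean squared operator norm $O(\ln N/N)$. This proves Eq. (10).

In particular, with probability $1-o(1)$, $h$ is an approximate equilibrium of $J$ with $\kappa(h)\le C\ell^2$.

## SVI. Construction of the protocol: proof of Eq. (5)

This section needs only $T\le G^{-11}$. The vector $h$ is drawn as in Sec. SV A, and we set $\varrho=G^{-4}$.

### A. Definition of the protocol

*Steering law.* Given $h$, draw independent signs $\sigma_i$ with means $m_i$. Let $H_{ij}=G^2\sigma_im_j/|m|^2$ for $i\ne j$ and $H_{ii}=0$, so that $\|H\|_F^2\le2G^4$. Draw $Z\sim\gamma$ conditioned on $\sum_{ij}Z_{ij}H_{ij}\le1$, and output $Z+H$.

The conditioning removes probability at most $e^{-N/(4G^6)}$. By the Gaussian shift formula, the output has density at most

$$
2e^{N(1+G^4)/G^2}\le e^{2G^2N}
$$

relative to $\gamma$. Let $\pi$ be its law averaged over $\sigma$ and $h$.

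*Holding law.* Let $\varepsilon=1/\lceil e^{2G^2N}\rceil$. Then

$$
\gamma'=\frac{\gamma-\varepsilon\pi}{1-\varepsilon}
$$

is a probability law, and $D_{\rm KL}(\gamma'\|\gamma)\le-\ln(1-\varepsilon)$. Composing the coupling from (ii) with that of Eq. (10) gives a triple $(h,Y,J)$ with $J\sim\gamma'$ and $\mathbb E\|J-Y\|^2=o(1)$. The holding law is the conditional law of $J$ given $h$.

Write $\mathbb E_h$ for expectation given $h$. There is a sequence $\delta_N\to0$ such that, with probability $1-o(1)$,

$$
\mathbb E_h\|J-Y\|^2\le\delta_N^2. \tag{S13}
$$

*Protocol.* Divide time into independent cycles of length $L=2N^2/\varepsilon$, each with a new $h$. Divide each cycle into slots of length $1/n$. In each slot $J$ is constant, and it is drawn independently given $h$. The steering law is used during the first and last $N^2$ time units of the cycle, and the holding law in between. Finally, shift time by a uniform variable in $[0,L)$.

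This protocol is stationary and ergodic. It is time-reversible because each cycle is symmetric. Its one-time law is exactly $\varepsilon\pi+(1-\varepsilon)\gamma'=\gamma$.

The states at the starts of the cycles form a Markov chain. The dynamics are an OU process with a bounded extra drift, so this chain has a positive transition density and a unique, ergodic invariant law. That law defines our NESS.

If $\Phi$ is the tangent map over one cycle, Eq. (2) and subadditivity give

$$
1+\dot s=\frac1{NTL}\,\mathbb E\int_0^L|b|^2dt,\qquad\lambda_{\max}\le\frac{\mathbb E\ln\|\Phi\|}L. \tag{S14}
$$

### B. Limit of fast refreshment

We let $n\to\infty$ at fixed $N$ and apply the usual averaging argument [21]. By Eq. (S1), the initial laws converge along a subsequence. We realize this convergence almost surely, and the limit still obeys Eq. (S1).

Let $\bar F_t(x)=\mathbb E_hF(Jx)$, where $J$ has the law in use at time $t$. Let $\bar x$ solve

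$$
d\bar x=[-\bar x+\bar F_t(\bar x)]\,dt+\sqrt{2T}\,dW. \tag{S15}
$$

Given $h$, $\bar x(0)$ and $W$, the integral $\int_0^t[F(J(s)\bar x)-\bar F_s(\bar x)]\,ds$ is a sum over slots of independent centered terms, with total variance of order $1/n$. By Kolmogorov's inequality it tends to zero in probability, uniformly on $[0,L]$. The same is true of the analogous centered integrals of the Jacobian and of $|b|^2$.

Since $\int_0^L\|J\|^2dt$ has bounded mean, Gronwall's lemma gives $x\to\bar x$ uniformly, in probability. The time-integrated Jacobians then converge uniformly as well. An integration by parts in Duhamel's formula shows that $\Phi$ converges to the tangent map of Eq. (S15).

We also have $|b|\le|x|+\sqrt N$ and $\big|\ln\|\Phi\|\big|\le\int_0^L(1+\|J\|)\,dt$. These bounds give uniform integrability, so the expectations in Eq. (S14) converge. It therefore suffices to bound

$$
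\frac1{NTL}\,\mathbb E\int_0^L\mathcal B_t(\bar x)\,dt
\qquad\text{and}\qquad
-1+\frac1L\,\mathbb E\int_0^L\|\nabla\bar F_t(\bar x)\|\,dt, \tag{S16}
$$

where $\mathcal B_t(x)=\mathbb E_h|F(Jx)-x|^2$, and then to take $n$ large.

Write $\bar x=y+\xi$ with $\xi(t)=\sqrt{2T}\int_0^te^{-(t-s)}dW$. Then $\dot y=-y+\bar F_t(\bar x)$. On each unit time interval, $\mathbb E\sup|\xi|\le C\sqrt{NT}$. Gaussian concentration therefore gives

$$
\mathbb P\Big(\sup_{t\le L}|\xi|>\tfrac12\varrho\sqrt N\Big)\le L\,e^{-\varrho^2N/(32T)}=o(1). \tag{S17}
$$

Below we assume $|\bar x(0)|\le2\sqrt N$ and $|\xi|\le\varrho\sqrt N/2$. These imply $|y|\le2\sqrt N$ and $|\bar x|\le3\sqrt N$.

### C. Steering period

Let $M=m\cdot x/|m|^2$. Under the steering law, for $|x|\le3\sqrt N$,

$$
\bar F_i(x)=m_i\varphi_i+\epsilon_i,\qquad\varphi_i=\mathbb E\tanh(G^2M+v_iz),
$$

where $z$ is a standard Gaussian and $v_i\le3G$. The vector $\epsilon$ accounts for the missing diagonal of $H$ and for the conditioning, and $|\epsilon|=O(N^{-1/2})$.

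The function $u\mapsto\mathbb E\tanh(u+vz)$ is odd and increasing. It is concave for $u\ge0$, because its derivative is a convolution of two even unimodal functions. For $v\le3G$, its value at $u=G^2/2$ is at least $1-\varrho/8$. Hence $\varphi_i$ has the sign of $M$, and

$$
(1-\varrho/8)\min(1,2|M|)\le|\varphi_i|\le1 .
$$

While $|M|\le0.6$, Itô's formula shows that the drift of $M^2$ is at least

$$
M^2-O(|M|/N)+2T/N\ge T/N .
$$

Stop at the first time when $|M|\ge0.6$, or the bound on $\xi$ fails, or $t=N^2$. This time has mean at most $N/T$. So, with probability $1-o(1)$, we have $|M|\ge0.6$ at some time before $N^2/2$. Both averaged drifts are odd, so we may suppose that $M\ge0.6$ at that time.

As long as $M\ge1/2$, we have $|\bar F(\bar x)-m|\le\varrho\sqrt N/4$. The quantity $M_y=m\cdot y/|m|^2$ differs from $M$ by at most $\varrho$, and it obeys $\dot M_y\ge-M_y+1-\varrho$. Thus $M\ge1/2$ persists. At time $N^2$ we obtain

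$$
|y-m|\le\big(\varrho/4+3e^{-N^2/2}\big)\sqrt N<\varrho\sqrt N/2 .
$$

### D. Holding period

Assume Eq. (S13), and let $x=m+u$ with $|u|\le\varrho\sqrt N$. Then

$$
Jx=h+v+(J-Y)x,\qquad v=Yu .
$$

Given $h$, the components of $v$ are Gaussian, and Eq. (9) gives

$$
\mathbb E_hv_i^2\le(2h_i^2+G^2)\frac{|u|^2}N,\qquad\mathbb E_hv_i^4\le C(h_i^4+G^4)\frac{|u|^4}{N^2}. \tag{S18}
$$

*Stability.* Let $f=F'(Jx)-F'(h)$. Then $|f_i|\le1$, and Eqs. (S8), (S13) and (S18) give $\mathbb E_h|f|^2\le6G^{-6}N$. Denote the second term of Eq. (9) by $Y_\perp$. Since $\mathbb E_hY_\perp=0$,

$$
\nabla\bar F(x)=\mathbb E_h\big[{\rm diag}F'(Jx)\,(J-Y)\big]+{\rm diag}\big(F'(h)+\mathbb E_hf\big)\frac{hm^\top}{|m|^2}+\mathbb E_h\big[{\rm diag}(f)\,Y_\perp\big].
$$

We bound the three terms in turn.

- The first has norm at most $\delta_N$.
- The second has norm at most $6h_0\delta+\sqrt{10/G}$, with $h_0$ and $\delta$ as in Sec. SV A. Here we use $|h_i|F'(h_i)\le4h_0\delta$ and $\sum_ih_i^2(\mathbb E_hf_i)^2\le\big(\mathbb E_h|f|^2\sum_ih_i^4\big)^{1/2}\le5N/G$.
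- Each row of $Y_\perp$ has covariance at most $G^2/N$ times the identity. By Bessel's inequality, the third term has squared Frobenius norm at most $(G^2/N)\,\mathbb E_h|f|^2\le6G^{-4}$.

For large $G$ and $N$, we therefore have

$$
\|\nabla\bar F(x)\|\le\tfrac12G^{-1/3}\le\tfrac14. \tag{S19}
$$

Also $|\bar F(m)-m|\le\delta_N\sqrt N$. It follows that

$$
\frac d{dt}|y-m|\le-\frac34|y-m|+\frac14|\xi|+\delta_N\sqrt N. \tag{S20}
$$

The right side is negative when $|y-m|=\varrho\sqrt N/2$. The trajectory thus stays in the ball $|u|\le\varrho\sqrt N$ for the entire holding period.

*Dissipation.* Taylor's formula gives $|F(h_i+v_i)-m_i|\le F'(h_i)|v_i|+v_i^2/2$. With Eqs. (S8), (S13) and (S18), this yields

$$
\mathcal B(x)\le C\big(1+\bar\kappa+G^4\varrho^2\big)|u|^2+o(N)\le C\ell^2|u|^2+o(N). \tag{S21}
$$

By Eq. (S20) and Young's convolution inequality, the time average of $|u|^2$ is at most twice that of $|\xi|^2$, plus $o(N)$. Moreover, $\mathbb E|\xi|^2\le NT$.

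It remains to account for the steering periods and the exceptional events. Under the product of probability and normalized time, they form a set of measure $o(1)$. Under the same measure, $\mathcal B_t/N$ is bounded in mean square by Eq. (S1). So is $\|\nabla\bar F_t\|\le\mathbb E_h\|J(t)\|$, because the one-time law is $\gamma$. By the Cauchy–Schwarz inequality, this set contributes $o(1)$ to each quantity in Eq. (S16).

By Eqs. (S19) and (S21), those two quantities are at most

$$
C\ell^2+o(1)\qquad\text{and}\qquad-1+\tfrac12G^{-1/3}+o(1).
$$

Taking $N$ large, and then $n$ large, proves Eq. (5). ∎
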